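# A SHORT PROOF OF THE LABEL REPLACEMENT THEOREM FOR THE SHORTEST PATH PROBLEM WITH RESOURCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Desrochers' primal-dual algorithm rests on the following theorem: if all arcs are lexicographically positive, replacing a label of the generalized bucket cannot reproduce that label, and reduces its zone of uncertainty. The original proof uses a separate estimate for each assertion. We derive both from one inequality, for every label of the bucket and every explored set of states. Dominated labels awaiting replacement are discarded, and the zone is measured as a region between the primal and dual functions. If one counts states instead, the reduction holds from the standard initialization but can fail in a reoptimization. A three-node example shows this, and also refutes the second estimate of the original proof.

## RÉSUMÉ

L'algorithme primal-dual de Desrochers repose sur le théorème suivant : si tous les arcs sont lexicographiquement positifs, le remplacement d'une étiquette du paquet généralisé ne peut la reproduire et réduit sa zone d'incertitude. Nous déduisons les deux assertions d'une seule inégalité. Les étiquettes dominées en attente de remplacement sont éliminées, et la zone est une région comprise entre les fonctions primale et duale. Si l'on compte plutôt les états, la réduction vaut pour l'initialisation standard, mais peut échouer lors d'une réoptimisation. Un exemple à trois nœuds le montre et réfute aussi la seconde borne de la preuve originale.

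---

The pulling algorithm of Desrochers [DESR86] solves the constrained shortest path subproblems that arise in routing and crew scheduling. It keeps an upper and a lower bound at each node and closes the gap between them one label at a time. Theorem 1 of that paper guarantees that each step makes progress. We give a shorter proof of it in Section 4, using only the definitions. The later sections give consequences and an example, and the proof does not depend on them.

## 1. THE PROBLEM

Consider a finite network $G=(N,A)$ with source $p$, sink $q$ and $L$ resources. An arc $(i,j)$ has a consumption $d_{ij}\in\mathbb N^L$ and a cost $c_{ij}\in\mathbb R$. We write $w_{ij}=(d_{ij},c_{ij})$.

A *state* at node $j$ is an integer vector $T$ in the window $a_j\le T\le b_j$, where $\le$ is the componentwise order. The bounds are integers, except that upper bounds may be infinite, and the window of $p$ contains $0$. A *label* at $j$ is a pair $(T,C)$ consisting of a state and a cost $C\in\mathbb R\cup\{-\infty\}$.

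The *extension* of a label $y=(T,C)$ at $i$ along the arc $(i,j)$ is

$$e_{ij}(y)=\big(\max\{a_j,\,T+d_{ij}\},\ C+c_{ij}\big)\ \ge\ y+w_{ij}. \tag{1}$$

It exists when its state is at most $b_j$. A path from $p$ is *feasible* if $(0,0)$ can be extended along all its arcs in turn, and the result is the label of the path. We seek a cheapest feasible path from $p$ to $q$. As in the recurrence equations of [DESR86], repeated nodes are not excluded.

## 2. LITERATURE REVIEW

**Buckets for a single criterion**

Dijkstra's algorithm can settle any node whose label exceeds the least temporary label by no more than the length of its shortest entering arc. Rules of this kind underlie the buckets of Denardo and Fox [DENA79] and the IN criterion of Crauser et al. [CRAU98]. Kainer and Träff [KAIN19] give refinements. Our inequality (6) is the lexicographic form of this classical argument.

**Buckets and pulling with resources**

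Desrochers and Soumis introduced generalized buckets [DESR88a] and primal-dual pulling [DESR88b] for one resource. We know these two papers through the account in [DESR86], which treats $L$ resources. Petersen and Spoorendonk [PETE25] give a related permanence result for a parallel pulling algorithm. They require one resource to be strictly consumed on every arc, and they have no dual function.

The only earlier proof of the theorem known to us is that of [DESR86]. Its first half contains the comparison (6), used there to exclude an equality. Its second half introduces another lower bound on the new labels, and then argues that the two functions agree on an interval of states. Our contribution is to remove that second half. The replaced label is a minimal point of the region between the two functions, so the first comparison already shows that the region loses this point.

## 3. THE PRINCIPLES OF PULLING

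**Definition 1.**

A label $u$ *dominates* a label $v$ at the same node if $u\le v$ and $u\ne v$. For a finite set $R$ of labels at $j$, let $EFF(R)$ be its set of undominated, or *efficient*, labels. Put

$$f_R(T)=\min\{C' \mid (T',C')\in R,\ T'\le T\},\qquad \min\emptyset=+\infty .$$

Let $R^+=\{(T,C)\mid f_R(T)\le C\}$. This is the set of labels at $j$ that are $\ge$ some member of $R$.

The algorithm stores finite sets $P_j\subseteq Q_j$ at each node. The members of $P_j$ are labels of feasible paths. The *primal function* is $f_{P_j}$ and the *dual function* is $f_{Q_j}$. We call the labels of $S_j=Q_j-P_j$ *pending*, and write $S$ for the disjoint union of the $S_j$.

There are two initializations.

- *Standard.* Take $P_p=Q_p=\{(0,0)\}$. For $j\ne p$, take $P_j=\emptyset$ and $Q_j=\{(a_j,-\infty)\}$.
- *Reoptimization.* After some arc costs have risen, take for $Q_j$ the final set of the previous run, and for $P_j$ those of its labels whose paths have kept their cost.

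A pending label that is dominated in $Q_j$ affects neither function and has no zone of its own to reduce. Such labels are discarded between steps, in keeping with the storage of efficient labels in [DESR86, Section 8].

**Definition 2.**

The *gap* at $j$ is the region between the two functions:

$$U_j=Q_j^+-P_j^+=\{(T,C)\mid f_{Q_j}(T)\le C<f_{P_j}(T)\}.$$

The *zone of uncertainty* of a label $x\in S_j$ is $U_j\cap\{x\}^+$.

Every point of the gap is $\ge$ some pending label. The zone of $x$ contains $x$, since $x$ is undominated and is not in $P_j$.

A zone shrinks when the dual function rises or the primal function falls within it. These are the two kinds of reduction described in [DESR86, Section 3]. That section also speaks of a zone as a set of states, a reading we treat in Corollary 1 and Section 6.

**Replacement of a label**

For $X=P$, $Q$ or $S$, let $E_j(X)$ be the set of all extensions $e_{ij}(y)$ with $(i,j)\in A$ and $y\in X_i$. To replace $x\in S_j$, one chooses a set $Z$ of states to explore and computes

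$$R_j=EFF\{(T,C)\in E_j(Q)\mid T\in Z\},\qquad RP_j=EFF\{(T,C)\in E_j(P)\mid T\in Z\}, \tag{2}$$

$$P_j'=P_j\cup(R_j\cap RP_j),\qquad Q_j'=(Q_j-\{x\})\cup R_j. \tag{3}$$

Primes denote values after the step. The other nodes are unchanged.

## 4. THE REPLACEMENT THEOREM

Write $\prec$ and $\preceq$ for the strict and weak lexicographic orders. Then $u\le v$ implies $u\preceq v$, and weak lexicographic inequalities can be added. Both facts remain true when last coordinates may be $-\infty$.

**Definition 3.**

Let $F(S)$ be the lexicographically least pending label. Let $w_j$ be the lexicographically least $w_{ij}$ over the arcs entering $j$, or $(+\infty,0,\dots,0)$ if there are none. The *generalized bucket* $B(S)$ consists of the labels $x\in S_j$, $j\in N$, such that

$$x\prec F(S)+w_j. \tag{4}$$

Each step of the algorithm replaces a label of the current bucket.

**Theorem 1** ([DESR86])**.**

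*Suppose that $w_j\succ 0$ for all $j$, and that dominated pending labels are discarded. Let $x\in B(S)$ be replaced at node $j$, with any explored set $Z$. Then:*

1) *$x$ is not reproduced: at this step and all later ones it is not the extension of a pending label, and it never returns to $S_j$;*
2) *the zone of uncertainty is reduced: $U_j'\cap\{x\}^+\subsetneq U_j\cap\{x\}^+$.*

**Proof.**

A label that is efficient in a set is efficient in every subset containing it. So every label of $R_j\cap E_j(P)$ lies in $RP_j$ and enters $P_j'$. Hence

$$S_j'\subseteq (S_j-\{x\})\cup E_j(S). \tag{5}$$

For every $z=e_{ij}(y)$ with $y\in S_i$, Definition 3 and (1) give

$$x\ \prec\ F(S)+w_j\ \preceq\ y+w_{ij}\ \le\ z. \tag{6}$$

1) By (6), $x\notin E_j(S)$, so $x\notin S_j'$ by (5). New pending labels always come after the label replaced, so $F(S)$ never decreases. Thus (6) keeps $x$ out of $E_j(S)$, and hence out of $S_j$, at every later step.

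2) If $x$ were in $U_j'$, some label of $S_j'$ would be $\le x$. There is none in $S_j-\{x\}$ because $x$ is undominated, and none in $E_j(S)$ by (6). So the zone loses $x$. It gains no point, because $\{x\}^+\subseteq Q_j^+$ and $P_j\subseteq P_j'$.

Q.E.D.

The hypothesis $w_j\succ0$ was not used. It matters only for whether the bucket contains any label.

The same two formulas show when whole states become certain.

**Corollary 1.**

*In the situation of Theorem 1, let $T^*$ be the resource part of $F(S)+w_j$.*

1) *After the replacement, the two functions at $j$ agree at every state $T\prec T^*$ such that no label of $S_j-\{x\}$ has a state $\le T$.*
2) *In a run from the standard initialization, the two functions differ at the state of $x$ before the replacement and agree there after it.*

**Proof.**

The new functions can differ at $T$ only if some $z\in S_j'$ has a state $\le T$.

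1) By (5), such a $z$ lies in $E_j(S)$. By (6) its state is $\succeq T^*$, which contradicts $T\prec T^*$.

2) The old functions differ at the state $T$ of $x$ because $x\in U_j$. By (5), all pending labels of the run have cost $-\infty$. Thus $z\le x$, which the proof of Theorem 1 excludes.

Q.E.D.

For $x=F(S)$, the threshold $T^*$ is the end of the interval of states considered in the original proof.

## 5. THE ALGORITHM

Call $Z$ *complete* if it contains every state at which deleting $x$ from $Q_j$ raises the dual function. The set of all states occurring in the zone of $x$ is complete. With complete exploration, the algorithm reads as follows.

**Step 1.** Initialize the sets $P_j$ and $Q_j$ in either way.

**Step 2.** Discard the dominated pending labels. Stop if none are pending.

**Step 3.** Choose $x\in B(S)$ and a complete set $Z$. Apply (2) and (3), and go to Step 2.

**Corollary 2.**

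*Suppose that $w_j\succ0$ for all $j$ and that no arc enters $p$.*

1) *Each replacement in this algorithm strictly reduces the entire gap at its node: $U_j'\subsetneq U_j$.*
2) *If also the windows are finite and $d_{ij}\ne0$ on every arc, the algorithm stops. Then $f_{P_j}(T)$ is the least cost of a feasible path reaching $j$ in a state $\le T$. From the standard initialization there are at most $V$ replacements, where $V$ is the total number of states.*

**Proof.**

1) We show that the algorithm maintains

$$E_k(Q)\subseteq Q_k^+\qquad\text{for all }k\in N. \tag{7}$$

This is immediate for the standard initialization. A reoptimization inherits it from the previous run, since higher costs only raise extensions. Step 2 preserves it.

Suppose (7) holds before Step 3. Then $R_j\subseteq Q_j^+$, so $(Q_j')^+\subseteq Q_j^+$ and $U_j'\subseteq U_j$. The last inclusion is strict by Theorem 1.

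Every $u\in E_j(Q)$ remains in $(Q_j')^+$: if its state is in $Z$ then $u\in R_j^+$, and otherwise the dual function has not risen at its state. Since extension is monotone and $Q_j'\subseteq Q_j^+$, every label of $E_k(Q')$ is $\ge$ a label of $E_k(Q)\subseteq(Q_k')^+$. This restores (7).

2) Since $d_{ij}\ne0$, the bucket contains $F(S)$, so Step 3 is always possible. Each extension raises the sum of the coordinates of the state by at least one, so only finitely many labels can arise. By Theorem 1, none is replaced twice. From the standard initialization all pending labels have the form $(T,-\infty)$, and there are $V$ of these.

At the end $P=Q$. By (7) and induction on the number of arcs, $P_j^+$ contains the label of every feasible path to $j$. Conversely, (3) puts only labels of feasible paths into $P_j$.

Q.E.D.

## 6. NUMERICAL EXAMPLE

Take one resource, nodes $p,i,q$ with windows $[0,3]$, and arcs $(p,i)$ and $(i,q)$ that each consume one unit. With both costs equal to 1, the final sets are $Q_i=\{(1,1)\}$ and $Q_q=\{(2,2)\}$.

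Raise both costs to 2 and reoptimize. Now $P_i=P_q=\emptyset$, $F(S)=(1,1)$ and $w_q=(1,2)$. The label $x=(2,2)$ is in the bucket, since $(2,2)\prec(2,3)$. Replacing it with $Z=\{2,3\}$ gives $R_q=\{(2,3)\}$ and $RP_q=\emptyset$. The zone shrinks:

$$U_q=\{2,3\}\times[2,\infty),\qquad U_q'=\{2,3\}\times[3,\infty).$$

The two functions still differ at both states 2 and 3. Assertion 2) would therefore be false in general if the zone were measured only by its states.

The second estimate in the original proof says that every label of $R_q-RP_q$ is lexicographically at least $x+w_q=(3,4)$. The label $(2,3)$ violates it. That estimate is valid for $x=F(S)$, but not for the whole bucket.

## 7. PARTIAL EXPLORATION OF THE ZONE

Section 7 of [DESR86] recommends exploring only the beginning of a zone. Theorem 1 already allows this. To preserve the lower bound, however, one must keep the old bound on the unexplored states. Suppose that the windows are finite, $x=(T_x,C_x)$ and $T_x\in Z$. It suffices to add to $Q_j'$ the labels $(T,C_x)$ with $T\ge T_x$ and $T\notin Z$.

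These labels are dominated by $x$, so $F(S)$ still never decreases and no label of $S_j'$ is $\le x$. No such label appears later, since each new pending label at $j$ either satisfies (6) or is dominated by a label already pending there. Theorem 1 therefore holds for this variant.

So does Corollary 2. The dual function does not rise outside $Z$, and the added labels lie in $Q_j^+$, have the cost of $x$, and have states with a larger coordinate sum.

## 8. CONCLUSION

When the zone of uncertainty is taken as a region between the primal and dual functions, the undominated label being replaced is its least point. The inequality that prevents this label from being reproduced then also removes it from the zone. Both parts of Desrochers' theorem follow for the whole bucket, with no second estimate and no analysis of an interval of states.
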